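\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WN}{\mathit{WN}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust unwrapping of $p$-torus data at the oracle threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of unwrapping $p$-torus data when the parameters of the wrapped model are unknown and the sample follows a gross error model. The benchmark is an oracle that knows the parameters. For the wrapped normal with covariance eigenvalues in $[1/R,R]$, and any fixed contamination rate below $1/2$, $O(p^2\log(pR))$ observations give an unwrapping rule whose error probability is at most a constant times a power of the oracle's. The constants do not depend on $p$ or $R$, so the error vanishes exactly when the oracle's does. The reason is that wrapping nearly preserves total variation distances between normal laws with small oracle error, up to translation by a period. If the oracle is evaluated at a covariance inflated by any fixed factor $1+\gamma$, then $O(p\log p\,\log(pR))$ observations suffice. At a fixed level of oracle error, this is optimal up to the factor $\log p$ once $R$ exceeds a polynomial in $p$. For unimodal elliptical models with unknown generator we obtain a weaker bound, linear in the contamination rate. The procedures use exhaustive search, and the results concern sample size rather than computing time.
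\end{abstract}

\section{Introduction}
\label{sec:intro}

Vectors of angles are recorded in structural biology, meteorology and the study of animal movement \citep{mardia}. Data of the same form are produced by analog-to-digital converters that reduce their input modulo a fixed range \citep{ro21}. Such an observation is a point of the torus $\mathbb{T}^p=\R^p/\Lambda$, where $\Lambda=2\pi\mathbb{Z}^p$. A wrapped model describes it as $Y=X \bmod 2\pi$, where the linear vector $X$ has density proportional to
\begin{equation}\label{elliptic}
h\left((x-\mu)^\top\Sigma^{-1}(x-\mu)\right)
\end{equation}
for a nonincreasing generator $h$. The choice $h(t)=e^{-t/2}$ gives the wrapped normal (WN) model. To \emph{unwrap} $Y$ is to find the vector of wrapping coefficients $j\in\mathbb{Z}^p$ for which $X=Y+2\pi j$.

Much of the methodology for wrapped models rests on unwrapping. The Classification EM algorithm of \citet{nodehi} alternates between imputing $j$ and fitting a linear model. Its robust versions down-weight outliers along the way \citep{saraceno,greco}. \citet{ags} extend this approach to the family (\ref{elliptic}), and compute weights and outlier tests from the unwrapped data. They note that the resulting estimate of $\Sigma$ is inconsistent, and they recommend the method for concentrated distributions on the basis of a univariate calculation. Their work raises a basic question. When can contaminated torus data be turned back into linear data without knowing the parameters, and how many observations does it take?

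An obvious necessary condition is that an oracle who knows $(\mu,\Sigma)$ can do it. This does not require concentrated marginals: a strongly correlated cloud can wind around the torus many times without meeting itself. The closest earlier results come from signal processing. For centered normal data without outliers, \citet{ro21} give a practical algorithm that competes with the integer-forcing decoder, a suboptimal rule that knows $\Sigma$. Their bounds carry factors exponential in the dimension, as pointed out by \citet{ro22}. The latter paper obtains polynomial sample sizes for estimating a rank-one spike, for most directions of the spike. \citet{cho} show that wrapping always loses some Fisher information, and study the estimation of WN densities in fixed dimension.

We show that, for the WN model, the necessary condition is also sufficient with polynomially many observations. Let $\omega(\Sigma)$ be the error probability of the oracle, and let the eigenvalues of $\Sigma$ lie in $[1/R,R]$ for a known $R$. Suppose that each observation is independently replaced, with probability $\epsilon\le\epsilon_0<1/2$, by a draw from an arbitrary law. The contributions are the following.
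\begin{enumerate}
\item[(a)] On normal laws with small $\omega$, identified up to translation by $\Lambda$, wrapping is nearly an isometry for total variation, uniformly in $p$ (Theorem \ref{thm:iso}).
\item[(b)] With $O(p^2\log(pR))$ observations one can unwrap with error probability at most $C\omega(\Sigma)^c$, where $C$ and $c$ depend only on $\epsilon_0$ (Theorem \ref{thm:oracle}).
\item[(c)] For any fixed $\gamma\in(0,1]$, $O(p\log p\,\log(pR))$ observations give error at most $C\omega((1+\gamma)\Sigma)^c$, with constants depending on $\epsilon_0$ and $\gamma$. If $\epsilon/\gamma$ and $\omega((1+\gamma)\Sigma)$ are small enough, the bound holds with $C=c=1$ (Theorem \ref{thm:linear}). For polynomial $R$, this is far below the order $p^2$ needed to learn a normal law in total variation, even from linear data \citep{ashtiani}.
\item[(d)] At any fixed level of oracle error, order $p\log R$ observations are necessary when $R$ exceeds a polynomial in $p$, even without outliers (Theorem \ref{thm:lower}).
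\item[(e)] For the whole family (\ref{elliptic}) with $h$ unknown, one can unwrap with error of order $\gamma^{-1}\{\epsilon+\delta+p^2\log(pR/\gamma)/n\}$. Here $n$ is the sample size and $\delta$ is the oracle error after inflating the scatter by $1+\gamma$ (Theorem \ref{thm:elliptic}).
\end{enumerate}
Unlike the algorithms cited above, our procedures search over exponentially many candidates. They identify what is statistically possible, and we report no numerical study.

Section \ref{sec:known} introduces unwrapping rules and the oracle. Section \ref{sec:dist} compares distances before and after wrapping. The procedures are described in Section \ref{sec:fit}, and their properties are proved in Section \ref{sec:prop}. A calculation for normal laws is left to the Appendix.

\section{Unwrapping with known parameters}
\label{sec:known}

Throughout, $p\ge2$ and $R\ge2$. For $\theta=(\mu,\Sigma)$, let $N_\theta$ be the normal law and $\WN_\theta$ its wrapped version. The standard normal distribution function is $\Phi$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a positive definite $S$, put $|x|_S^2=x^\top S^{-1}x$ and
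\[
V_S=\{x\in\R^p:\ |x|_S\le|x-\lambda|_S\ \text{ for all }\lambda\in\Lambda\}.
\]
This Voronoi cell is a symmetric convex body. Its translates by $\Lambda$ tile $\R^p$, and $V_{tS}=V_S$ for $t>0$.

An \emph{unwrapping rule} is a measurable map $U:\mathbb{T}^p\to\R^p$ with $U(y)\equiv y$ modulo $\Lambda$. Its error is
\[
\err(U)=\min_{\lambda\in\Lambda}\Pr\{U(Y)\ne X+\lambda\},
\]
where $(X,Y)$ is a new observation from the uncontaminated model. One common translation $\lambda$ is allowed, because $\mu$ is identified only modulo $\Lambda$.

Let $U_{m,S}(y)$ be the representative of $y$ in $m+V_S$, with ties broken in a fixed way. This is the classification step at the parameter value $(m,S)$. Under (\ref{elliptic}), the oracle rule $U_{\mu,\Sigma}$ selects a most probable representative, so it has the smallest error among all rules. In the normal case this gives
\begin{equation}\label{oracle}
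\err(U)\ \ge\ \omega(\Sigma):=N_{0,\Sigma}(V_\Sigma^c)\qquad\text{for every rule }U.
\end{equation}

\begin{remark}
For diagonal $\Sigma$, the cell $\mu+V_\Sigma$ is the hypercube used by \citet{ags}. In general it can be very different. If $A$ is an integer matrix with determinant $\pm1$, then $A\Lambda=\Lambda$ and $\omega(A\Sigma A^\top)=\omega(\Sigma)$. Hence $\omega$ can be tiny while every marginal of $Y$ is almost uniform.
\end{remark}

\begin{lemma}\label{lem:basic}
(i) If $0\preceq\Sigma\preceq tS$, then $N_{0,\Sigma}(V_S^c)\le\omega(tS)$. In particular, $\omega$ is nondecreasing for the order $\preceq$.
(ii) The cell $V_S$ contains every $x$ with $|x|_S\le\Phi^{-1}(1-\omega(S))$.
\end{lemma}

\begin{proof}
The centered normal measure of a symmetric convex set decreases as the covariance increases \citep{anderson}. This is the first claim, and monotonicity follows from (\ref{oracle}). For $\lambda\ne0$, the half-space of points closer to $\lambda$ than to $0$ lies outside $V_S$ and has $N_{0,S}$-measure $1-\Phi(|\lambda|_S/2)$. Thus $|\lambda|_S/2\ge\Phi^{-1}(1-\omega(S))$, which gives (ii).
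\end{proof}

We use without further reference Gaussian concentration and isoperimetry, the bound $\E\|\Gamma\|\le\sqrt p+\sqrt k$ for a $p\times k$ standard normal matrix $\Gamma$, and the usual deviation bounds for binomial variables, sub-Gaussian sample moments and VC classes \citep[see][]{vershynin}. The letters $C$ and $c$ denote positive constants whose value may change from line to line.

\section{Distances between wrapped normal models}
\label{sec:dist}

A good fit on the torus helps with unwrapping only if it forces a good fit in $\R^p$. We must therefore exclude that two very different normal laws, each easy to unwrap, have similar wrapped versions.

For nondegenerate normal laws $\nu,\nu'$ with densities $\varphi,\varphi'$, let $L=\log(\varphi/\varphi')$ and
\[
D(\nu,\nu')=\max\{\Var_\nu L,\ \Var_{\nu'}L\}^{1/2}.
\]

\begin{lemma}\label{lem:normal}
Let $D=D(\nu,\nu')$.
\begin{enumerate}
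\item[(i)] If $D>0$, then under one of the two laws $\Pr(|L-a|\le s)\le C_0(s/D)^{1/2}$ for all $a\in\R$ and $s>0$. The constant $C_0$ is absolute.
\item[(ii)] If $D\le T$, there are $C_T,c_T>0$ depending only on $T$ such that, for every Borel set $E$,
\[
\int_E|\varphi-\varphi'|\le C_T\,\nu(E)^{c_T}\,\TV(\nu,\nu'),\qquad \nu'(E)\le C_T\,\nu(E)^{c_T}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. The next lemma is the key step. Its proof uses the stochastic localization process of \citet{eldan}, in the Bayesian form of \citet{elalaoui}. We run it on two laws at once, with the same noise.

\begin{lemma}\label{lem:rigid}
For every $\alpha\in(0,1)$ there are $T,\delta>0$, depending only on $\alpha$, with the following property. If $\omega(\Sigma),\omega(\Sigma')\le\delta$ and $\TV(\WN_\theta,\WN_{\theta'})\le1-\alpha$, then $D(N_{\mu,\Sigma},N_{\mu'+\lambda,\Sigma'})\le T$ for some $\lambda\in\Lambda$.
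\end{lemma}

\begin{proof}
Let $\varphi,\varphi'$ be the densities of $N_\theta,N_{\theta'}$, and let $F,F'$ be the images of the oracle rules $U_\theta,U_{\theta'}$. On the torus put $g=\varphi\circ U_\theta$ and $g'=\varphi'\circ U_{\theta'}$. These functions lie below the wrapped densities and have integrals at least $1-\delta$. Hence $\int\min(g,g')\ge\alpha-2\delta$. Set
\[
b=\log(8/\alpha),\qquad A=\{|\log(g/g')|\le b\}.
\]
The complement of $A$ contributes at most $2e^{-b}=\alpha/4$ to the last integral. So $\int_A\min(g,g')\ge\alpha/2$ when $\delta\le\alpha/8$. We regard $A$ also as a periodic subset of $\R^p$. By a maximal coupling of the wrapped laws, there are $X\sim N_\theta$ and $X'\sim N_{\theta'}$ such that
\begin{equation}\label{couple}
\Pr(X-X'\in\Lambda,\ X\in A)\ge\alpha/2.
\end{equation}

Let $B_t$ be an independent standard Brownian motion in $\R^p$, and put $\xi_t=tX+B_t$ and $\xi'_t=tX'+B_t$. The conditional law $\nu_t$ of $X$ given $(\xi_s)_{s\le t}$ is normal, with density proportional to
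\[
\varphi(x)\exp\left(\xi_t^\top x-t|x|^2/2\right).
\]
Define $\nu_t'$ in the same way from $X'$ and $\xi'$. For each Borel set $E$, the process $\nu_t(E)$ is a continuous martingale. By the maximal inequality,
\[
\Pr\left(\sup_t\nu_t(F^c)>16\delta/\alpha\right)\le\alpha/16.
\]
Stopping at the first time when $\nu_t(A)\le\alpha/16$ gives
\[
\Pr\left(X\in A,\ \inf_t\nu_t(A)<\alpha/16\right)\le\alpha/16.
\]
The same two bounds hold for the primed objects. So, with probability at least $\alpha/4$, the event in (\ref{couple}) occurs, $B_t/t\to0$, and
\begin{equation}\label{alltimes}
\nu_t(A),\ \nu_t'(A)\ge\frac{\alpha}{16},\qquad \nu_t(F^c),\ \nu_t'(F'^c)\le\frac{16\delta}{\alpha}\qquad\text{for all }t\ge0.
\end{equation}

Fix such an outcome, let $\lambda=X-X'$, and let $\nu_t''$ be the translate of $\nu_t'$ by $\lambda$. Since $\xi_t=\xi_t'+t\lambda$, the density of $\nu_t''$ is proportional to $\varphi'(x-\lambda)\exp(\xi_t^\top x-t|x|^2/2)$. Thus, for every $t$, the function $\log(d\nu_t/d\nu_t'')$ differs by a constant from the fixed polynomial
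\[
L(x)=\log\varphi(x)-\log\varphi'(x-\lambda).
\]
It follows that $D_t=D(\nu_t,\nu_t'')$ is continuous in $t$. It tends to zero as $t\to\infty$, since both means tend to $X$ and both covariances tend to zero.

Choose $T$ so that $C_0(b/T)^{1/2}<\alpha/32$, and suppose that $D_0>T$. Then $D_t=T$ for some $t$. Apply Lemma \ref{lem:normal}(ii) in both directions, together with (\ref{alltimes}). If $\delta$ is small enough in terms of $\alpha$ and $T$, both $\nu_t$ and $\nu_t''$ give mass at least $1-\alpha/32$ to $F\cap(F'+\lambda)$. On this set $L=\log(g/g')$. Since $A$ is periodic, both laws give it mass at least $\alpha/16$. Hence both give mass at least $\alpha/32$ to $\{|L|\le b\}$. This contradicts Lemma \ref{lem:normal}(i), so $D_0\le T$.
\end{proof}

Define
\[
d(\theta,\theta')=\min_{\lambda\in\Lambda}\TV(N_{\mu,\Sigma},N_{\mu'+\lambda,\Sigma'}).
\]

\begin{theorem}[Near isometry]\label{thm:iso}
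For every $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta$, such that
\[
(1-\eta)\,d(\theta,\theta')\le\TV(\WN_\theta,\WN_{\theta'})\le d(\theta,\theta')
\]
in every dimension and for all $\theta,\theta'$ with $\omega(\Sigma),\omega(\Sigma')\le\delta$.
\end{theorem}

\begin{proof}
Wrapping cannot increase total variation, which gives the upper bound. The lower bound is trivial if the wrapped distance exceeds $1-\eta$. Otherwise, take $\lambda$ and $T$ from Lemma \ref{lem:rigid} with $\alpha=\eta$. Put $\psi(x)=\varphi(x)-\varphi'(x-\lambda)$ and $F=\mu+V_\Sigma$. By Lemma \ref{lem:normal}(ii),
\begin{align*}
2\TV(\WN_\theta,\WN_{\theta'})&=\int_F\Big|\sum_{\kappa\in\Lambda}\psi(x+\kappa)\Big|\,dx\\
&\ge\int_{\R^p}|\psi|-2\int_{F^c}|\psi|\ \ge\ (1-C_T\delta^{c_T})\int_{\R^p}|\psi|.
\end{align*}
It remains to decrease $\delta$ until $C_T\delta^{c_T}\le\eta$.
\end{proof}

\section{Robust fitting and unwrapping}
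\label{sec:fit}

From now on the true parameter belongs to
\[
\Theta_R=\{(\mu,\Sigma):\ \mu\in[0,2\pi)^p,\ R^{-1}I\preceq\Sigma\preceq RI\}.
\]
The data follow the gross error model. That is, $X_1,\dots,X_n$ are independent copies of $X$. Independently for each $i$, with probability $1-\epsilon$ the observation is \emph{genuine} and $y_i=X_i\bmod2\pi$. Otherwise $y_i$ is an \emph{outlier}, drawn from an arbitrary fixed law on $\mathbb{T}^p$. Only $R$ and an upper bound $\epsilon_0<1/2$ for $\epsilon$ are known. The vector $X$ is normal except in Sections \ref{sec:margin} and \ref{sec:propelliptic}. Whenever a search is over an empty set, the output is arbitrary.

\subsection{Minimum distance fit}
\label{sec:md}

Let $\delta_0$ be a small constant depending on $\epsilon_0$, and let $n\ge p$. Choose a finite subset of $\{\theta\in\Theta_R:\omega(\Sigma)\le\delta_0\}$ that approximates every element of this set within $1/n$ in the distance $d$. By Pinsker's inequality, a mesh of order $(nR)^{-C}$ suffices, so the logarithm of its size is at most $Cp^2\log(nR)$.

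Let $\mathcal A$ be the class of sets on which one of the corresponding wrapped densities exceeds another. Following \citet{yatracos}, let $\hat\theta$ minimize over this finite set the discrepancy
\[
\|\WN_\theta-P_n\|_{\mathcal A}=\max_{A\in\mathcal A}|\WN_\theta(A)-P_n(A)|,
\]
where $P_n$ is the empirical law.

\subsection{Rank halving}
\label{sec:halving}

With about $p$ observations, a direct union bound over all covariance matrices is too costly. We use instead the following balance. A candidate that underestimates the variance in $r$ directions can be rejected with an error exponent proportional to $r$. A candidate that is deficient in at most $r$ directions can be repaired by searching a list whose log-size is also proportional to $r$. Alternating the two operations halves $r$ at each round. The use of short data-dependent lists is related to the compression schemes of \citet{ashtiani}.

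Fix $\gamma\in(0,1]$ and a confidence parameter $q\ge p$. Put
\[
\alpha=\frac{1/2-\epsilon_0}{4},\qquad \tau=(1+\gamma)^{1/9},\qquad c_1=\frac{(1-\tau^{-2})\log\tau}{2},
\]
\[
r_*=\left\lceil\max\left\{\frac{36}{\alpha(\tau-1)^2},\ \frac{2\log(e/\alpha)}{c_1}\right\}\right\rceil .
\]
The procedure uses disjoint batches of sizes $n_0=\lceil C_1q\rceil$ and $n_1=\lceil C_2q\log(qR)\rceil$. First $C_1$ and then $C_2$ are chosen large in terms of $\epsilon_0$ and $\gamma$. Let $k=\lceil\alpha n_1\rceil$.

A \emph{candidate} is a pair $(m,S)$ with $R^{-1}I\preceq S\preceq2RI$. A pair is \emph{good} if
\[
\Sigma\preceq S\preceq\tau\Sigma\qquad\text{and}\qquad\min_{\lambda\in\Lambda}|\mu-m-\lambda|_S\le1.
\]
For a matrix $Z$ with $p$ rows, let $\|Z\|_{(r)}$ be the maximum of $\|PZ\|_F$ over orthogonal projections $P$ of rank $r$. This is a norm, and $\|Z\|_{(1)}=\|Z\|$.

\paragraph{Test.} Given a candidate and a new batch of size $n_1$, compute $z_i=U_{m,S}(y_i)-m$. The candidate \emph{passes} if there is a set $\mathcal I$ of at least $n_1/2$ indices such that $z_i\in\tau^{-1}V_S$ for all $i\in\mathcal I$, and
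\begin{equation}\label{test}
\|S^{-1/2}Z_H\|_{(r)}\le\rho_r:=\sqrt r\,(\sqrt k+\sqrt p)+3\sqrt{n_1}
\end{equation}
for all $r\le p$ and all $H\subseteq\mathcal I$ of size $k$. Here $Z_H$ has columns $z_i$, $i\in H$.

\paragraph{Update at rank $r$.} Given $S$ and a new batch of size $n_0$, consider the $p\times n_0$ matrices with rank at most $r$ and Frobenius norm at most $6R^2n_0$. Take a net of this set with Frobenius radius $R^{-1/2}$. For each matrix $(\hat w_1,\dots,\hat w_{n_0})$ in the net, compute $\hat x_i=U_{\hat w_i,S}(y_i)$. For each nonempty subset of these points, record the sample mean and $\sqrt\tau$ times the sample covariance. The recorded pairs that are candidates form the new list.

The net can be built by discretizing the two factors of a rank $r$ factorization. Hence the logarithm of the size of the list is at most
\begin{equation}\label{listsize}
C_3\,rq\log(qR),
\end{equation}
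where $C_3$ does not depend on $C_2$.

\paragraph{Initialization and iteration.} Let $J=\lceil\log_2p\rceil$ and $r_j=2^{J-j}r_*$ for $0\le j\le J$. The first list $\mathcal L_1$ is a fixed grid containing a good candidate for each $\theta\in\Theta_R$. Its log-size is at most $Cp^2\log(pR)$, so we may assume that it satisfies (\ref{listsize}) with $r=r_0\ge p$. For $j=1,\dots,J$:
\begin{enumerate}
\item Test all members of $\mathcal L_j$ on one new batch.
\item Among those that pass, let $(m_j,S_j)$ minimize $\omega(\tau^8S)$.
\item If $j<J$, obtain $\mathcal L_{j+1}$ by updating $S_j$ at rank $r_j$.
\end{enumerate}
This takes at most $Cq\log p\,\log(qR)$ observations, which we draw from the first half of the sample.

\paragraph{Refinement.} Unwrap the second half of the sample by $U_{m_J,S_J}$. Let $\tilde\theta=(\tilde\mu,\tilde\Sigma)$ minimize, up to $1/n$, the largest discrepancy over half-spaces between $N_\theta$ and the empirical law of the unwrapped points. This is a linear minimum distance fit of the kind studied by \citet{donoho}.

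\subsection{Maximum margin fit}
\label{sec:margin}

When the generator is unknown, we look for a tiling whose boundary is avoided by the data. Fix $\gamma\in(0,1]$ and put $t=(1+\gamma)^{1/4}$. Take a grid in $\Theta_R$ with mesh $\gamma(pR)^{-C}$, for a large absolute $C$. Let $\check\theta$ be a grid point $(m,S)$ that maximizes the number of observations in $m+t^{-1}V_S+\Lambda$.

\section{Properties}
\label{sec:prop}

\subsection{The oracle threshold}

\begin{theorem}[Oracle threshold]\label{thm:oracle}
Let $\epsilon_0<1/2$. There are positive constants $\delta_0,c,C$, depending only on $\epsilon_0$, such that the following holds in the WN model. If $\theta\in\Theta_R$, $\epsilon\le\epsilon_0$ and $n\ge Cp^2\log(pR)$, then with probability at least $1-1/n$,
\[
\omega(\Sigma)\le\err(U_{\hat\theta})\le C\,\omega(\Sigma)^c .
\]
If $\omega(\Sigma)\le\delta_0$, then on the same event
\[
d(\hat\theta,\theta)\le\min\left\{3\epsilon+C\sqrt{\frac{p^2\log(nR)}{n}},\ 1-c\right\}.
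\]
\end{theorem}

\begin{proof}
The lower bound is (\ref{oracle}). We may assume $\omega(\Sigma)\le\delta_0$, since otherwise the upper bound exceeds one for a suitable $C$. Put $u_n^2=p^2\log(nR)/n$, and let $\theta_*$ be a point of the finite set in Section \ref{sec:md} with $d(\theta_*,\theta)\le1/n$. By Hoeffding's inequality and a union bound, $\|\WN_{\theta_*}-P_n\|_{\mathcal A}\le\epsilon+Cu_n$ with probability at least $1-1/n$. The same bound then holds for $\hat\theta$. Between points of the finite set, $\|\cdot\|_{\mathcal A}$ equals total variation. Therefore
\[
\TV(\WN_{\hat\theta},\WN_\theta)\le2\epsilon+Cu_n\le1-a,\qquad a=1/2-\epsilon_0,
\]
where the last step uses the assumption on $n$. Theorem \ref{thm:iso} with $\eta=a/2\le1/4$ gives both bounds on $d(\hat\theta,\theta)$.

By Lemma \ref{lem:rigid}, after translating $\hat\mu$ by an element of $\Lambda$, we have $D(N_\theta,N_{\hat\theta})\le T$ with $T$ depending only on $\epsilon_0$. Apply (\ref{oracle}) under the parameter $\hat\theta$ to the rule $U_\theta$, and then use Lemma \ref{lem:normal}(ii):
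\[
\omega(\hat\Sigma)\le N_{\hat\theta}\big((\mu+V_\Sigma)^c\big)\le C_T\,\omega(\Sigma)^{c_T}.
\]
The same lemma in the other direction gives
\[
\err(U_{\hat\theta})\le N_\theta\big((\hat\mu+V_{\hat\Sigma})^c\big)\le C_T\,\omega(\hat\Sigma)^{c_T}.
\]
Combining the two bounds completes the proof.
\end{proof}

\begin{remark}
The bound on $d(\hat\theta,\theta)$ has no term in $\omega(\Sigma)$. In particular, $\hat\theta$ is consistent when $\epsilon=0$ and $\omega(\Sigma)\le\delta_0$, so it does not share the bias of the classification equations.
\end{remark}

\subsection{Nearly linear sample size}

The test is analyzed through the following inequality. It says that a packing of convex bodies that are thin in many directions has exponentially small normal measure.

\begin{lemma}\label{lem:dilation}
Let $\nu$ be a normal law on $\R^N$ with identity covariance, $K$ a symmetric convex body, and $\mathcal M$ a lattice. Let $\tau>1$, and assume that the sets $\tau K+a$, $a\in\mathcal M$, have disjoint interiors. Suppose that $|\Pi x|^2\le\kappa N_0$ on $\tau K$, where $\Pi$ is an orthogonal projection of rank $N_0$ and $\kappa<1$. Then
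\[
\nu(K+\mathcal M)\le\tau^{-(1-\kappa)N_0/2}.
\]
\end{lemma}

\begin{proof}
Take $\nu$ centered and let $a$ range over a translate of $\mathcal M$. Fix $a$ and put $f(t)=\nu(tK+a)$ for $1\le t\le\tau$. Let $Z$ have law $\nu$ conditioned on $tK+a$, and let $b=\E Z$. For $s>0$, the map $x\mapsto x+s(x-b)$ sends $tK+a$ into $(1+2s)tK+a$. By a change of variables,
\[
f((1+2s)t)\ge f(t)\,(1+s)^N\,\E\exp\left\{-sZ^\top(Z-b)-\tfrac{s^2}{2}|Z-b|^2\right\}.
\]
Letting $s\downarrow0$ gives $2t(\log f)'(t)\ge N-\tr\Cov Z$ wherever $f$ is differentiable.

A standard normal law conditioned on a convex body has covariance at most $I$ \citep{brascamp}. Also $\tr(\Pi\Cov Z)\le\E|\Pi(Z-a)|^2\le\kappa N_0$. Hence $N-\tr\Cov Z\ge(1-\kappa)N_0$. Since $f$ is nondecreasing, integration yields
\[
\nu(\tau K+a)\ge\tau^{(1-\kappa)N_0/2}\,\nu(K+a).
\]
The left sides sum over $a$ to at most one.
\end{proof}

We now fix the remaining constants. Let $M=300\alpha^{-3/2}$. Choose $\ell\ge(5+4M)/\sqrt\alpha$ so large that $\beta=1-\Phi(\ell/M)$ satisfies $2e\beta/\alpha\le1/e$. Put
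\[
\delta=\omega((1+\gamma)\Sigma),
\]
and assume $\delta\le\delta_1$, where $\delta_1\le\alpha$ is a small constant depending on $\epsilon_0$ and $\gamma$. Call $(m,S)$ \emph{admissible} if $\omega(\tau^8S)\le\delta$. By Lemma \ref{lem:basic}(i), good pairs are admissible. By Lemma \ref{lem:basic}(ii) and convexity, if $\delta_1$ is small enough then
\begin{equation}\label{margin}
\tau^{-1}V_S+\{x:|x|_S\le\ell\}\subset\operatorname{int}V_S\qquad\text{for every admissible }(m,S).
\end{equation}
For large $C_2$ we have $k\ge4p/(\tau-1)^2$ and $3\alpha n_1\ge2k$. Consequently,
\begin{equation}\label{radii}
\rho_1\le5\sqrt{n_1},\qquad\rho_r\le\tau\sqrt{rk}\ \text{ for }r\ge r_*,\qquad\binom{n_1}{k}\le(e/\alpha)^k .
\end{equation}
Write $s_1\ge\dots\ge s_p$ for the eigenvalues of $\Sigma_S=S^{-1/2}\Sigma S^{-1/2}$, and set $s_r=0$ for $r>p$. Let $\mathcal O$ be the event that the test batch has at most $(\epsilon_0+\alpha)n_1$ outliers. Then $\Pr(\mathcal O^c)\le e^{-2\alpha^2n_1}$.

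\begin{lemma}\label{lem:test}
A fixed good pair has $\err(U_{m,S})\le\delta$, and it passes the test with probability at least $1-e^{-5q}$. For a fixed admissible candidate, the probability that $\mathcal O$ occurs and the candidate passes is at most
\begin{enumerate}
\item[(i)] $e^{-c_1rk/2}$, if $s_r>\tau^6$ and $r\ge r_*$;
\item[(ii)] $e^{-k}$, if $s_1>M^2$;
\item[(iii)] $2e^{-k}$, if $s_1\le M^2$ and $\min_{\lambda}|\mu-m-\lambda|_S>\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the standard normal matrix with columns $\Sigma^{-1/2}(X_i-\mu)$, for $i$ in the batch.

Consider a good pair, translated so that $|\mu-m|_S\le1$. By Lemma \ref{lem:basic}(i), $X-\mu\in\tau^{-2}V_S$ with probability at least $1-\delta$. By (\ref{margin}), this implies $X-m\in\tau^{-1}V_S$, so the error is at most $\delta$. Let $\mathcal I$ consist of the genuine observations with $X_i-m\in\tau^{-1}V_S$. Each index belongs to it with probability at least $1/2+3\alpha$. Thus $|\mathcal I|\ge n_1/2$ except with probability $e^{-18\alpha^2n_1}$. For $H\subseteq\mathcal I$ of size $k$,
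\[
\|S^{-1/2}Z_H\|_{(r)}\le\|\Gamma_H\|_{(r)}+\sqrt k .
\]
For fixed $H$, the norm $\|\Gamma_H\|_{(r)}$ is $1$-Lipschitz and has mean at most $\sqrt r(\sqrt k+\sqrt p)$. It exceeds this value by $2\sqrt{n_1}$ with probability at most $e^{-2n_1}$. A union bound over the at most $p2^{n_1}$ pairs $(r,H)$ proves the first assertion, for $C_2$ large.

On $\mathcal O$, any set $\mathcal I$ allowed in the test contains at least $3\alpha n_1\ge2k$ genuine observations. For these, $z_i\equiv X_i-m$ modulo $\Lambda$. Let $\nu$ be the law of the $p\times k$ matrix with columns $X_i-m$, $i\in H$, for a fixed $H$.

(i) Let $K$ be the set of $p\times k$ matrices $Z$ with all columns in $\tau^{-1}V_S$ and $\|S^{-1/2}Z\|_{(r)}\le\tau\sqrt{rk}$. By (\ref{radii}), the probability in question is at most $(e/\alpha)^k\nu(K+\Lambda^k)$. The translates of $\tau K$ by $\Lambda^k$ have disjoint interiors. The map $Z\mapsto\Sigma_S^{-1/2}S^{-1/2}Z$ gives $\nu$ identity covariance. If $P$ projects onto the first $r$ eigenvectors of $\Sigma_S$, then
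\[
\|P\Sigma_S^{-1/2}S^{-1/2}Z\|_F^2\le\tau^{-6}\,\tau^4rk=\tau^{-2}rk\qquad\text{for }Z\in\tau K.
\]
Lemma \ref{lem:dilation} with $N_0=rk$ gives $\nu(K+\Lambda^k)\le e^{-c_1rk}$. The choice of $r_*$ absorbs the factor $(e/\alpha)^k$.

(ii) Now let $K$ be defined by the same condition on the columns and by $\|S^{-1/2}Z\|\le5\sqrt{n_1}$. Put $E=K+\Lambda^k$. There is a vector $u$ with $|u|_S=1$ and $|u|_\Sigma\le1/M$. Let $\mathcal W$ be a maximal subset of $[-M,M]^k$ whose points are more than $10\sqrt{n_1}$ apart. A ball of radius $\rho$ in $\R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$, so $|\mathcal W|\ge(M\sqrt\alpha/21)^k$.

The sets $K+uw^\top$, $w\in\mathcal W$, are pairwise disjoint because of the norm constraint. They lie in $(\operatorname{int}V_S)^k$ by (\ref{margin}), since $M\le\ell$. Thus the sets $E+uw^\top$ are pairwise disjoint, and so are the sets $E-uw^\top$. The formula for a shifted normal density and $\cosh\ge1$ give
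\[
\nu(E+uw^\top)+\nu(E-uw^\top)\ge2e^{-|u|_\Sigma^2|w|^2/2}\,\nu(E)\ge2e^{-k/2}\,\nu(E).
\]
Summing over $w$ yields $\nu(E)\le e^{k/2}/|\mathcal W|$. By the choice of $M$, we get $(e/\alpha)^k\nu(E)\le e^{-k}$.

(iii) Call the sets $m+\lambda+\tau^{-1}V_S$ \emph{cores}. By (\ref{margin}) and $\Sigma\preceq M^2S$, distinct cores are at least $2\ell/M$ apart in the norm $|\cdot|_\Sigma$. By Gaussian isoperimetry, of two sets at this distance, one has $N_\theta$-measure at most $\beta$. Order the measures of the cores as $\pi_1\ge\pi_2\ge\cdots$, and compare the unions of the odd and the even cores. This gives $\pi_2+\pi_4+\cdots\le\beta$, and hence $\sum_{j\ge2}\pi_j\le2\beta$.

The probability that $k$ or more of the $X_i$ fall in cores other than the first is therefore at most $(2e\beta/\alpha)^k\le e^{-k}$. Also $\|\Gamma\|\le4\sqrt{n_1}$ except with probability $e^{-2n_1}\le e^{-k}$. Outside these two events, passing on $\mathcal O$ implies that $\mathcal I$ contains $k$ genuine observations from the first core, say $m+\lambda+\tau^{-1}V_S$. For them $z_i=X_i-m-\lambda$, and (\ref{test}) with $r=1$ gives
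\[
\sqrt k\,|\mu-m-\lambda|_S\le\rho_1+M\|\Gamma\|\le(5+4M)\sqrt{n_1}.
\]
Hence $|\mu-m-\lambda|_S\le\ell$, contrary to the assumption.
\end{proof}

\begin{lemma}\label{lem:update}
Let $(m,S)$ be a fixed admissible candidate with $s_r\le\tau^6$. With probability at least $1-e^{-5q}$, the update at rank $r$ produces a list containing a good candidate.
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $\Sigma_S$ for the eigenvalues above $\tau^6$. Its rank is less than $r$. Write $X_i=w_i+x_i$, where
\[
x_i=S^{1/2}(I-P)S^{-1/2}(X_i-\mu),\qquad w_i=\mu+S^{1/2}PS^{-1/2}(X_i-\mu).
\]
The matrix $W=(w_1,\dots,w_{n_0})$ has rank at most $r$. Define $\Gamma$ for this batch as in the previous proof. Except with probability $e^{-2n_0}$, we have $\|\Gamma\|_F\le4n_0$, and then
\[
\|W\|_F\le2\pi n_0+4\sqrt2R^{3/2}n_0\le6R^2n_0 .
\]
So some element of the net satisfies $|\hat w_i-w_i|_S\le1$ for all $i$.

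The covariance of $x_i$ is at most $\tau^6S$. By Lemma \ref{lem:basic}(i), the event $x_i\in\tau^{-1}V_S$ has probability at least $1-\delta$. Let $\mathcal I$ be the set of genuine observations for which it occurs. By (\ref{margin}), the above element of the net gives $\hat x_i=X_i$ for all $i\in\mathcal I$. Moreover, $|\mathcal I|\ge n_0/4$ except with probability $e^{-n_0/8}$.

Given $\mathcal I$, the vectors $\Sigma^{-1/2}(X_i-\mu)$, $i\in\mathcal I$, are independent. Each is standard normal conditioned on a symmetric event of probability at least $1-\delta$. They are therefore centered and sub-Gaussian with an absolute constant, and their covariance is within $C\sqrt\delta$ of $I$ in operator norm. Take $\delta_1$ small and $C_1$ large. Then, except with probability $e^{-6q}$, the sample covariance of these $X_i$ lies between $\tau^{-1/2}\Sigma$ and $\tau^{1/2}\Sigma$, and their mean is within distance one of $\mu$ in $|\cdot|_\Sigma$. The pair recorded for $\mathcal I$ is then a good candidate.
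\end{proof}

\begin{theorem}[Nearly linear sample size]\label{thm:linear}
Let $\epsilon_0<1/2$ and $\gamma\in(0,1]$. There are positive constants $\delta_1,c,C$, depending only on $\epsilon_0$ and $\gamma$, and an absolute $c_0>0$, such that the following holds in the WN model. Let $\theta\in\Theta_R$, $\epsilon\le\epsilon_0$, $q\ge p$, $\delta=\omega((1+\gamma)\Sigma)$ and
\[
n\ge Cq\log p\,\log(qR).
\]
Then, with probability at least $1-e^{-q}$:
\begin{enumerate}
\item[(i)] $\err(U_{m_J,S_J})\le C\delta^c$.
\item[(ii)] If also $\epsilon\le c_0\gamma$ and $\delta\le\delta_1$, then $\err(U_{\tilde\theta})\le\delta$ and
\[
\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|+\min_{\lambda\in\Lambda}|\tilde\mu-\mu-\lambda|_\Sigma\le C\left(\epsilon+\delta^c+\sqrt{q/n}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\delta\le\delta_1$, by enlarging $C$. Condition on the batches used before the test of round $j$, and suppose that $\mathcal L_j$ contains a good candidate. By Lemma \ref{lem:test}, except with probability $2e^{-5q}$, this candidate passes and $\mathcal O$ occurs. The selection rule then makes $(m_j,S_j)$ admissible.

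By (\ref{listsize}), $\log|\mathcal L_j|\le2C_3r_jq\log(qR)$. By Lemma \ref{lem:test}(i), the probability that $\mathcal O$ occurs and some admissible member with $s_{r_j}>\tau^6$ passes is at most
\[
\exp\left\{r_j\left(2C_3q\log(qR)-c_1k/2\right)\right\}\le e^{-5q},
\]
for $C_2$ large. So the selected candidate has $s_{r_j}\le\tau^6$. If $j<J$, Lemma \ref{lem:update} shows that $\mathcal L_{j+1}$ contains a good candidate, and the argument continues.

In the last round $r_J=r_*$, so $\log|\mathcal L_J|\le k/2$ for $C_2$ large. We can then also apply parts (ii) and (iii) of Lemma \ref{lem:test} to the whole list, at a cost of $2e^{-k/2}\le e^{-5q}$. The total failure probability is at most $5Je^{-5q}\le e^{-2q}$. Outside this event, the output $(m,S)$ is admissible and satisfies
\[
s_{r_*}\le\tau^6,\qquad s_1\le M^2,\qquad\min_\lambda|\mu-m-\lambda|_S\le\ell .
\]

By (\ref{margin}), $\err(U_{m,S})\le N_{0,\tau^2\Sigma}(V_S^c)$. Moreover,
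\[
\tau^2\Sigma\preceq S':=\tau^8S^{1/2}\{I+(M^2-1)P\}S^{1/2}
\]
for an orthogonal projection $P$ of rank less than $r_*$. By formula (\ref{renyi}) of the Appendix with $b=M^{-2}$, the density of $N_{0,S'}$ with respect to $N_{0,\tau^8S}$ has $L^{1+b}$ norm at most $M^{r_*}$. The inequalities of Anderson and H\"older now give
\[
\err(U_{m,S})\le N_{0,S'}(V_S^c)\le M^{r_*}\,\delta^{1/(M^2+1)} .
\]

(ii) Given the first half of the sample, the unwrapped points of the second half are i.i.d. Their law is within $\epsilon+\err(U_{m_J,S_J})$ in total variation of $N_{\mu+\lambda,\Sigma}$, for some $\lambda\in\Lambda$. Half-spaces have VC dimension $p+1$. So, except with probability $e^{-2q}$, the laws $N_{\tilde\theta}$ and $N_{\mu+\lambda,\Sigma}$ differ on every half-space by at most
\[
\eta=2\epsilon+2\err(U_{m_J,S_J})+C\sqrt{q/n}.
\]
If the distribution functions of $N(a,s^2)$ and $N(0,1)$ differ by at most $\eta\le0.1$, then evaluating them at $a$ and $a+s$ shows that $|a|+|s-1|$ is at most an absolute multiple of $\eta$. Applying this in every direction bounds the left side of the display in (ii) by an absolute multiple of $\eta$.

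For $c_0$ and $\delta_1$ small and $C$ large, this bound is at most $\gamma/30\le1-\tau^{-1/2}$. Then $(\tilde\mu,\sqrt\tau\,\tilde\Sigma)$ is a good pair. It has the same Voronoi cell as $\tilde\theta$, so $\err(U_{\tilde\theta})\le\delta$ by Lemma \ref{lem:test}.
\end{proof}

\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem \ref{thm:linear}(ii), with twice the sample size required there, one can compute points $\hat x_1,\dots,\hat x_n$ with the following property. With probability at least $1-2e^{-q}-n\delta$, there is a single $\lambda\in\Lambda$ such that $\hat x_i=X_i+\lambda$ for every genuine observation.
\end{corollary}

\begin{proof}
Fit each half of the sample separately. Except with probability $2e^{-q}$, this gives two good pairs $(m,S)$ and $(m',S')$. Replace $m'$ by its representative in $m+V_S$. Some translate of $m'$ is within $1+\sqrt\tau\le\ell$ of $m$ in $|\cdot|_S$. So, by (\ref{margin}), the two centers now approximate the same translate of $\mu$. Unwrap each half with the rule fitted on the other, and take a union bound over the observations.
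\end{proof}

\begin{remark}
On the event of Corollary \ref{cor:exact}, the unwrapped data are a translated linear normal sample in which only the outliers have been altered. Any translation equivariant linear method with guarantees under replacement contamination can then be applied to them.
\end{remark}

\subsection{A lower bound}

The family used in the next proof has the form of the continuous learning with errors problem of \citet{bruna}. Our bound is statistical and needs no computational assumption.

\begin{theorem}[Necessary sample size]\label{thm:lower}
Let $\delta\in(0,1)$, $R\ge(15p)^8/\delta^4$ and $\epsilon=0$. Suppose that a procedure returns a rule with error at most $1/2$, with probability at least $1/2$, for every WN model with $\theta\in\Theta_R$ and $\omega(2\Sigma)\le\delta$. Then
\[
n\ge\frac{p\log R}{8\log(16/\delta)} .
\]
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt\delta$, $\Delta=\lceil21\sqrt p/\sigma\rceil$ and $A=\lceil R^{1/4}\rceil$. Take independent $\xi\sim N(0,\sigma^2I_{p-1}/p)$ and $\zeta\sim N(0,\sigma^2)$. For $a\in\{\Delta,2\Delta,\dots,A\Delta\}^{p-1}$, let
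\[
X=(\xi,\ a^\top\xi+\zeta),
\]
with covariance $\Sigma_a$. The map $(\xi,\zeta)\mapsto X$ is an automorphism of $\Lambda$. Hence $\omega(2\Sigma_a)\le4\sigma^2/\pi^2\le\delta$ by Chebyshev's inequality. The map and its inverse have norm at most $1+|a|\le45pR^{1/4}/\sigma$. By the assumption on $R$, it follows that $(0,\Sigma_a)\in\Theta_R$.

We first show that one rule $U$ has error at most $1/2$ for at most $15/\sigma$ values of $a$. Suppose that there are $K$ such values. For fixed $\xi$, let $F_\xi\subset\R$ be the set of last coordinates of $U(\xi\bmod2\pi,y)$ as $y$ runs over the circle. It has Lebesgue measure $2\pi$. For each of the $K$ values there is a constant $\lambda_a$ with $\Pr(a^\top\xi+\zeta+\lambda_a\in F_\xi)\ge1/2$. Let $g_\xi$ be the sum of the $K$ densities of $N(a^\top\xi+\lambda_a,\sigma^2)$. By the Cauchy--Schwarz inequality,
\[
\frac{K^2}{4}\le\left(\E\int_{F_\xi}g_\xi\right)^2\le2\pi\,\E\int_\R g_\xi^2 .
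\]
The term of $\E\int g_\xi^2$ indexed by $(a,a')$ is a value of a normal density with variance $2\sigma^2+\sigma^2|a-a'|^2/p$. For $a\ne a'$, this variance is at least $21^2$. Thus $K^2/4\le\sqrt\pi K/\sigma+K^2/8$, and $K\le15/\sigma$.

Given $\xi$, the density of the last coordinate of $Y$ with respect to the uniform law is at most $1+\sqrt{2\pi}/\sigma\le4/\sigma$. So the law of the sample is at most $(4/\sigma)^n$ times a probability law that does not depend on $a$. Averaging the success probability over $a$ gives
\[
\frac12\le\left(\frac4\sigma\right)^n\frac{15}{\sigma A^{p-1}} .
\]
Since $30/\sigma\le R^{1/8}$, we obtain $n\log(4/\sigma)\ge\frac{2p-3}{8}\log R\ge\frac{p}{16}\log R$.
\end{proof}

\begin{remark}
For a fixed small $\delta$ and $R$ in this range, Theorem \ref{thm:linear} with $q=p$ is optimal up to the factor $\log p$. We do not know whether this factor is needed. Theorem \ref{thm:lower} also shows that, without some restriction such as $\theta\in\Theta_R$, no finite sample size suffices, even for $p=2$.
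\end{remark}

\subsection{Elliptical models with unknown generator}
\label{sec:propelliptic}

We use the dilation inequality of \citet{nsv}, in the form given by \citet[Corollary 2]{fradelizi}. If $\nu$ is a log-concave probability law, $K$ is convex and $t>1$, then
\begin{equation}\label{nsv}
\nu\left(K+\tfrac{t-1}{2}(K-K)\right)\ge1-\{1-\nu(K)\}^{(t+1)/2}.
\end{equation}

\begin{lemma}\label{lem:gap}
Let $X$ follow (\ref{elliptic}) with any nonincreasing $h$. For every $(m,S)$ and $1<t\le2$,
\[
\err(U_{m,S})\le\frac{5}{t-1}\,\Pr\left(X\notin m+t^{-1}V_S+\Lambda\right).
\]
\end{lemma}

\begin{proof}
The convex sets $K_\lambda=m+\lambda+t^{-1}V_S$ are disjoint. Choose $\lambda_0$ so that $\mu\notin K_\lambda$ for all $\lambda\ne\lambda_0$. The law of $X$ is a mixture of uniform laws $\nu$ on ellipsoids centered at $\mu$. For each such $\nu$ and $\lambda\ne\lambda_0$, a separating hyperplane shows that $u=\nu(K_\lambda)\le1/2$. By (\ref{nsv}),
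\[
\nu(m+\lambda+V_S)\ge1-(1-u)\left(1-\tfrac{t-1}{2}u\right)\ge u+\tfrac{t-1}{4}u .
\]
Thus $\nu(K_\lambda)\le\frac{4}{t-1}\,\nu\big((m+\lambda+V_S)\setminus K_\lambda\big)$. Summing over $\lambda\ne\lambda_0$ and integrating over the mixture gives
\[
\Pr(X\notin K_{\lambda_0})\le\left(1+\frac4{t-1}\right)\Pr\Big(X\notin\bigcup_\lambda K_\lambda\Big).
\]
Finally, $U_{m,S}(Y)=X-\lambda_0$ whenever $X\in K_{\lambda_0}$.
\end{proof}

\begin{theorem}[Unknown generator]\label{thm:elliptic}
Let $X$ follow (\ref{elliptic}) with $\theta\in\Theta_R$ and any nonincreasing $h$. Let $\epsilon<1/2$, $\gamma\in(0,1]$, $q>0$ and $\delta=\Pr\{\sqrt{1+\gamma}\,(X-\mu)\notin V_\Sigma\}$. With probability at least $1-e^{-q}$,
\[
\err(U_{\check\theta})\le\frac{C}{\gamma}\left(\epsilon+\delta+\frac{p^2\log(pR/\gamma)+q}{n}\right),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Recall that $t=(1+\gamma)^{1/4}$. The norm with unit ball $V_S$ is
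\[
x\mapsto\sup_{\lambda\ne0}\frac{2x^\top S^{-1}\lambda}{\lambda^\top S^{-1}\lambda}.
\]
We have $|\lambda|\ge2\pi$ for $\lambda\ne0$, and $V_\Sigma$ lies in the Euclidean ball of radius $\pi R\sqrt p$. For $x$ in twice this ball and $R^{-1}I\preceq S\preceq RI$, the norm is therefore Lipschitz in $(x,S)$, with a constant polynomial in $p$ and $R$. Hence the grid contains a pair $(m,S)$ with
\[
\mu+t^{-2}V_\Sigma\subset m+t^{-1}V_S .
\]
For this pair, an observation falls outside $m+t^{-1}V_S+\Lambda$ with probability at most $\epsilon+\delta$.

Put $v=\{p^2\log(pR/\gamma)+q\}/n$. By Bernstein's inequality and a union bound, the following holds with probability at least $1-e^{-q}$. At every grid point, the empirical and true probabilities of falling outside are each at most twice the other plus $Cv$. The true probability for $\check\theta$ is then at most $C(\epsilon+\delta+v)$. Removing the contamination multiplies it by at most two. Lemma \ref{lem:gap} completes the proof, since $t-1\ge\gamma/6$.
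\end{proof}

\appendix

\section{Comparison of two normal laws}
\label{app}

We prove Lemma \ref{lem:normal}. The inequality of \citet{carbery} states that a nonzero polynomial $Q$ of degree at most two in a normal vector satisfies $\Pr(|Q|\le s)\le C_0(s/\|Q\|_2)^{1/2}$. Since $\|L-a\|_2^2\ge\Var L$, this proves (i).

For (ii), assume $D>0$. An affine change of variables reduces to $\nu=N(0,I)$ and $\nu'=N(a,\operatorname{diag}(v_1,\dots,v_p))$. Then
\[
\Var_\nu L=\sum_i\left\{\frac{(v_i^{-1}-1)^2}{2}+\frac{a_i^2}{v_i^2}\right\},\qquad
\Var_{\nu'}L=\sum_i\left\{\frac{(v_i-1)^2}{2}+a_i^2v_i\right\}.
\]
So $v_i$ and $1/v_i$ are at most $T'=1+\sqrt2T$, and $\sum_i\{(v_i-1)^2+a_i^2\}\le C_TD^2$. In particular,
\[
0\le\E_\nu L=\frac12\sum_i\left(v_i^{-1}-1+\log v_i+a_i^2/v_i\right)\le C_TD^2 .
\]
All $L^r$ norms of a quadratic polynomial in a normal vector are equivalent, with constants depending only on $r$. Thus $\|L\|_{L^r(\nu)}\le C_{r,T}D$.

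For $b>0$ with $b(v_i-1)<1$ for all $i$, direct integration gives
\begin{equation}\label{renyi}
\E_\nu\left(\frac{\varphi'}{\varphi}\right)^{1+b}=\prod_i\frac{v_i^{-b/2}}{\sqrt{1-b(v_i-1)}}\exp\left[\frac{b(1+b)a_i^2}{2\{1-b(v_i-1)\}}\right].
\end{equation}
Take $b=1/(2T')$. In the logarithm of the $i$th factor, the terms linear in $v_i-1$ cancel, so it is at most $C_T\{(v_i-1)^2+a_i^2\}$. Hence (\ref{renyi}) is at most $C_T$. Use $|1-e^{-L}|\le|L|(1+e^{-L})$ and H\"older's inequality with $c_T=b/(2+2b)$ to obtain
\[
\int_E|\varphi-\varphi'|\le\nu(E)^{c_T}\,\|L\|_{L^{1/c_T}(\nu)}\,\|1+e^{-L}\|_{L^{1+b}(\nu)}\le C_T\,D\,\nu(E)^{c_T}.
\]
By (i), under one of the two laws $|L|>D/(4C_0^2)$ with probability at least $1/2$. Therefore
\[
\TV(\nu,\nu')\ge\tfrac14\left\{1-e^{-D/(4C_0^2)}\right\},
\]
and $D\le C_T\TV(\nu,\nu')$ because $D\le T$. This proves the first bound in (ii). The second follows from $\nu'(E)\le\nu(E)+\int_E|\varphi-\varphi'|$. \qed

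\end{document}
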